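# Deterministic global convergence of chaos injection-based gradient method: one chaotic orbit for all training problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chaos is injected into gradient training in order to escape local minima, but the existing theory of the chaos injection-based gradient method (CIBGM) guarantees only a stationary point. We show that, with a larger vanishing amplitude and a periodically changing direction, one orbit of the logistic map produces global convergence for all training problems with a given number of weights. If the error function is made constant outside an arbitrary ball, then for every training set and every initial weight the error tends to its global minimum along a fixed set of iterations of full density. Along a fixed subsequence, the weights converge to a single global minimizer. In fixed dimension, the number of iterations needed to locate the minimizer is polynomial in the inverse accuracy. For the unmodified error function with weight decay, we prove global convergence in density. The convergence theorems cover batch and online learning. We also prove that the original injection cannot give these guarantees, and that no schedule of isotropic Gaussian noise gives the strong convergence.

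**Keywords** Feedforward neural networks · Chaos injection-based gradient method · Global convergence · Ensemble control · Simulated annealing

## Introduction

Gradient training of a feedforward network can end in a poor local minimum. One remedy is to add a chaotic sequence to the weight update, which has worked well in experiments (Ahmed et al. 2011). Zhang et al. (2015) proved that the resulting CIBGM converges in both the batch and the online mode. Their theorems are deterministic: the chaotic sequence is fixed, and the training set and initial weights are arbitrary, provided the weights stay bounded. However, the limit is only known to be stationary, as it would be without any chaos. Whether injected chaos can guarantee a global minimum was left open.

Related theory does not answer this question. Chaotic simulated annealing (Chen and Aihara 1995) need not find the optimum even when it is slow (Tokuda et al. 1998). Lim et al. (2022) identify a stochastic limit of chaotically perturbed gradient descent, but do not prove global convergence. Deterministic driving sequences for Markov chains have been justified under contraction or coupling hypotheses (Chen et al. 2011), and for the Langevin algorithm under strong convexity (Liu 2023). Global extremum seeking uses either structural conditions on the objective (Tan et al. 2009) or a table of stored function values (Khong et al. 2013).

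For an additive perturbation chosen in advance, the general global results are those for Gaussian noise (Gelfand and Mitter 1991; Raginsky et al. 2017). They hold in probability, for one objective at a time. Their running times are exponential in the ratio of the barrier height to the error difference that must be resolved, even in dimension one. Kontoyiannis and Meyn (2026) give recent estimates, and improve on annealing by recording the best state visited.

This paper shows that a single logistic orbit, chosen before the training problem is known, leads to a global minimum of every problem. The algorithm evaluates no error values and stores no earlier weights. It has the form studied by Zhang et al. (2015), with a different amplitude and direction of injection, and we prove that both changes are necessary. The results concern what injection can achieve in principle. The initial value of the orbit is specially constructed, the exponents are large, and we make no claim of practical efficiency.

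Several tools come from elsewhere. Steering a family of systems by one input is ensemble control (Li and Khaneja 2006; Agrachev et al. 2016). Lemma 5 is a quantitative form of standard closure rules in control theory (Jurdjevic 1997), and Lemma 7 adapts the Fourier synthesis of Pryor and Khaneja (2006). Smoothing by dither is treated by Zames and Shneydor (1976), and encoding a message in a chaotic orbit by Hayes et al. (1993). The reset in Lemma 9 plays the part of the coupling region of Chen et al. (2011). The main new step is to make an unknown gradient field compute its own barycenter, read its own function values and compare them, with the current weight vector as the only memory.

"Network structure and chaos injection-based gradient method" section defines the algorithm. The assumptions and theorems are stated in "Convergence results" section and proved in "Proofs" section. "Conclusion" section lists what remains open.

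## Network structure and chaos injection-based gradient method

### Network structure

The network has $p$ inputs, $q$ hidden nodes and one output, with activation functions $f$ and $g$ whose derivatives are locally Lipschitz. Its weights form a vector $w\in\mathbb R^d$, $d=q+pq$. For samples $\{\xi^j,O^j\}_{j=1}^J$ and a weight decay $\lambda\ge0$, let

$$L_j(w)=\frac12\Big(O^j-g\Big(\sum_{i=1}^q w_{0i}f(w_i\cdot\xi^j)\Big)\Big)^2+\frac{\lambda}{2J}\|w\|^2,\qquad L=\sum_{j=1}^JL_j .$$

We train on an error function $E=\sum_jE_j$ of one of two kinds. The *unmodified* error has $E_j=L_j$. For the *windowed* error, take a nonempty compact set $W$, a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ equal to 1 on $W$, and a constant $B$ exceeding $L$ on the support of $\chi$. Put

$$E_j=B/J+\chi\,(L_j-B/J),\qquad E=B+\chi\,(L-B).\tag{1}$$

Then $E=L$ on $W$ and $E\ge L$ on the support of $\chi$. Hence every global minimizer $w^*$ of $E$ satisfies $L(w^*)\le\min_WL$. If $\lambda>0$ and $W$ contains the ball $\|w\|^2\le2L(0)/\lambda$, then $E$ and $L$ have the same global minimizers.

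### Chaos injection-based batch gradient method

Let $v(n+1)=\alpha v(n)(1-v(n))$ with $3.6\le\alpha\le4$. We call $v(0)$ the *seed*. Let $e_1,\dots,e_d$ be the coordinate vectors, and let $s_0,s_1,\dots$ run periodically through

$$e_1,\,-e_1,\,\dots,\,e_d,\,-e_d,\,0 .$$

With learning rates $\eta_n>0$ and amplitudes $a_n>0$, the batch method is

$$w^{n+1}=w^n-\eta_n\nabla E(w^n)+u_n,\tag{2}$$

$$u_n=a_n\,v(4n)\,s_n.\tag{3}$$

### Chaos injection-based online gradient method

In cycle $n$ the samples are presented in an arbitrary order $\pi_n$. With $w^{n,0}=w^n$ and $w^{n+1}=w^{n,J}$, the update is

$$w^{n,j}=w^{n,j-1}-\eta_n\nabla E_{\pi_n(j)}(w^{n,j-1})+u_n/J,\qquad j=1,\dots,J.\tag{4}$$

The batch method is the case $J=1$, $E_1=E$.

*Remark 1* Zhang et al. (2015) use $u_n=-A\eta_n^2v(n)(1,\dots,1)^T$. Taking every fourth value in (3) lets us treat their whole range of $\alpha$ at once.

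## Convergence results

The proofs use only the following properties of the error function.

For an integer $N\ge2$, let $\mathcal F_N$ consist of the functions $E$ that have an $N$-Lipschitz gradient, equal their supremum $B$ for $\|w\|\ge N$, and satisfy $\int(B-E)\ge1/N$.

For an integer $M\ge1$, let $\mathcal D_M$ consist of the functions $E$ such that $|E(0)|\le M$, the gradient is $M(1+r)^M$-Lipschitz on each ball $\|w\|\le r$, and

$$\|\nabla E(w)\|\le M(1+\|w\|),\qquad w\cdot\nabla E(w)\ge\|w\|^2/M-M.\tag{5}$$

Write $\mathcal F=\bigcup_N\mathcal F_N$ and $\mathcal D=\bigcup_M\mathcal D_M$. Our assumptions are:

- (A1) $\sum\eta_n=\infty$, $a_n\to0$, $\eta_n/a_n\to0$, $a_{n+1}/a_n\to1$ and $\sum\eta_na_n^2<\infty$;
- (A2) $E\in\mathcal F$, and each $\nabla E_j$ is Lipschitz and compactly supported;
- (A2′) each $E_j$ belongs to $\mathcal D$;
- (A3) the set of global minimizers of $E$ is totally disconnected.

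Put $t_n=\sum_{j<n}\eta_j$, which we call *time*. A set $\mathcal N$ of indices has *full density* if $\sum_{j<n,\,j\notin\mathcal N}\eta_j=o(t_n)$. For $\eta_n=\eta(n+1)^{-\beta}$ with $0<\beta<1$, this implies natural density one.

*Remark 2* Assumption (A1) holds for $a_n=A\sqrt{\eta_n}$ if $\sum\eta_n=\infty$, $\sum\eta_n^2<\infty$ and $\eta_{n+1}/\eta_n\to1$. Every windowed error (1) satisfies (A2), and the same is true for smooth networks of any depth. The unmodified error satisfies (A2′) if $\lambda>0$ and $f,g$ are logistic or hyperbolic tangent functions. Indeed, these functions, their first two derivatives and $tf'(t)$ are bounded, so the data term contributes $O(\|w\|)$ to $w\cdot\nabla L_j$. We do not assume that the weights are bounded.

From now on, $d$ and $\alpha\in[3.6,4]$ are fixed.

**Theorem 1** *Assume (A1). There exist a seed, a set $\mathcal N$ of full density, and indices $n_1<n_2<\cdots$ in $\mathcal N$ with the following property. Every $E$ satisfying (A2) has a global minimizer $w^*(E)$ such that, for every $w^0$ and every order of the samples, both (2) and (4) satisfy*

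$$\text{(a)}\quad \lim_{n\in\mathcal N}E(w^n)=\min E,\qquad\lim_{n\in\mathcal N}\|\nabla E(w^n)\|=0;\tag{6}$$

$$\text{(b)}\quad \lim_{k\to\infty}w^{n_k}=w^*(E).\tag{7}$$

*If (A3) also holds, then*

$$\text{(c)}\quad\lim_{n\in\mathcal N}w^n=w^*(E).\tag{8}$$

The seed, $\mathcal N$ and $\{n_k\}$ do not depend on the data, the activation functions, the window or $w^0$.

**Theorem 2** *Let $\eta_n=\eta(n+1)^{-\beta}$ and $a_n=A(n+1)^{-\gamma}$ with $0<\gamma<\beta<1<\beta+2\gamma$. The seed of Theorem 1 can be chosen so that the following holds, with $C$ depending only on $d$, $\alpha$ and the schedule. For each $N\ge2$ there is an index $n(N)\le N^C$ such that the batch method satisfies*

$$\operatorname{dist}\Big(w^{n(N)},\ \operatorname{conv}\{E\le\min E+1/N\}\Big)\le N^{-4}\tag{9}$$

*for all $E\in\mathcal F_N$ and $\|w^0\|\le N$.*

*Suppose further that $\{E<\min E+2/N\}$ is convex and $E$ is strictly convex on it. If the injection is switched off from iteration $n(N)$ on, then the whole sequence $w^n$ converges to the global minimizer.*

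Thus a global minimum that is better than its competitors by a margin of order $1/N$ is found in polynomially many iterations, however many local minima there are. The exponent must grow with $d$, as it does for any black-box method (Nemirovsky and Yudin 1983).

**Theorem 3** *Assume (A1). There is a seed such that, for every problem satisfying (A2′), every $w^0$, every order of the samples and every $\varepsilon>0$, the set $\{n:E(w^n)<\min E+\varepsilon\}$ has full density, for both (2) and (4).*

The last theorem shows that exceptional iterations are unavoidable, that the original injection fails, and that Gaussian noise cannot achieve (7).

**Theorem 4** *Consider (2) with $\eta_n\to0$ and any sequence $u_n$ chosen independently of $E$.*

*(a) If $u_n$ is deterministic and $w^0=0$, then $E(w^n)\not\to\min E$ for some $E\in\mathcal F$, and also for some $E\in\mathcal D$.*

*(b) If in addition $u_n=O(\eta_n)$, or $d\ge2$ and all $u_n$ are multiples of one vector, then $\inf_nE(w^n)>\min E$ for some $E\in\mathcal F$.*

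*(c) Let the $u_n$ be independent centered Gaussian vectors with covariances $\sigma_n^2I$, for any $\sigma_n\ge0$, and fix any $n_1<n_2<\cdots$. Then there are $E\in\mathcal F$ and $w^0$ such that, with positive probability, $w^{n_k}$ does not converge to a global minimizer of $E$.*

## Proofs

We begin with two known results, which are needed only for Theorem 3.

**Lemma 1** (See Sect. 4.1 in Bogachev et al. 2015) *Let $E\in\mathcal D$ and $\beta>0$. The Gibbs measure, with density proportional to $e^{-\beta E}$, is the only probability measure $\mu$ such that $\int(\beta^{-1}\Delta\varphi-\nabla E\cdot\nabla\varphi)\,d\mu=0$ for all $\varphi\in C_c^\infty(\mathbb R^d)$.*

**Lemma 2** (See Mourier 1953) *The averages of independent, identically distributed, uniformly bounded random continuous functions on a compact metric space converge uniformly to their mean, almost surely.*

### Choice of the seed

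We repeatedly use an elementary fact. If the continuous image of a compact interval contains a compact interval $H$, then some compact subinterval is mapped exactly onto $H$. Let $G$ be the fourth iterate of the logistic map.

**Lemma 3** *There are a compact interval $H\subset(0,1)$ and disjoint compact subintervals $H_0<H_1$ of $H$ with $G(H_0)=G(H_1)=H$.*

*Proof* The substitution $x=4(v-\frac12)/(\alpha-2)$ turns the logistic map into $R(x)=1-\mu x^2$, where $\mu=\alpha(\alpha-2)/4\in[1.44,2]$. Let $t$ be the positive root of $\mu^2t^2+\mu t+1-\mu=0$. Then $-t$ has period two and $R(t)>0$. Hence $R^4(t)=-t$ and

$$R^3([0,t])=[r,R(t)],\qquad r=1-\mu(\mu-1)^2 .$$

So $R^4$ takes the value $1-\mu r_+^2$ on $[0,t]$, where $r_+=\max(r,0)$.

The function $\mu r_+^2$ is nonincreasing on $[1.44,2]$. It is below $3/4$ at $\mu=1.44$ and below $2/3$ at $\mu=1.5$. Substitution in the quadratic gives $t<1/4$ for $\mu\le1.5$, and $t<1/3$ always. Therefore $1-\mu r_+^2>t$. It follows that $R^4$ maps a compact subinterval of $(0,t]$ onto $[-t,t]$, and it does the same to the mirror image of this subinterval. □

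**Lemma 4** *Assume (A1). There are $\kappa\in(0,1]$ and $C_0$ with the following property. For every sequence $y_n\in\mathbb R^d$ with $\|y_n\|\le\kappa a_n$, there is a seed for which*

$$\rho_n=\sum_{j<n}(u_j-y_j)\quad\text{satisfies}\quad\|\rho_n\|\le C_0a_n\quad\text{for all }n.\tag{10}$$

*Proof* Let $\ell=2d+1$, $\Delta=\operatorname{dist}(H_0,H_1)$ and $\kappa=\Delta/(4\ell)$. We construct compact intervals $H=I_0\supset I_1\supset\cdots$ with $G^n(I_n)=H$, and take the seed in their intersection. The interval $I_n$ has subintervals $I_n^0,I_n^1$ with $G^n(I_n^i)=H_i$. *Choosing the symbol $i$* at index $n$ means putting $I_{n+1}=I_n^i$. This forces $v(4n)\in H_i$.

As the seed ranges over $I_n$, each coordinate of $\rho_n$ varies by at most

$$\Omega_n=\sum_{j<n}a_j\,|G^j(I_n)| .$$

Either symbol gives $\Omega_{n+1}\le\Omega_n+a_n$. For $j\le n$, the sets $G^j(I_n^0)$ and $G^j(I_n^1)$ are disjoint subintervals of $G^j(I_n)$. So one of the symbols gives $\Omega_{n+1}\le\Omega_n/2+a_n$. Choose that symbol whenever $s_n=0$. Since $a_{n+1}/a_n\to1$, we obtain $\Omega_n\le C'a_n$, with $C'$ independent of all other choices.

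When $\ell$ divides $n$, evaluate $\rho_n$ at any point of $I_n$. If its $l$th coordinate is nonpositive, choose the symbols $1,0$ at the two indices of the coming period where the direction is $e_l,-e_l$. Otherwise choose $0,1$. For $n$ beyond a bound independent of $\{y_n\}$, this coordinate then moves during the period by an amount between $\Delta a_n/2$ and $2a_n$, upward in the first case and downward in the second.

Let $z_n$ be the absolute value of this coordinate for the final seed. If $z_n>(C'+2)a_n$, the sign was evaluated correctly, so $z_{n+\ell}\le z_n-\Delta a_n/2$. Otherwise $z_{n+\ell}\le(C'+4)a_n$. Thus, for large $n$, the inequality $z_n\le(C'+5)a_n$ passes from $n$ to $n+\ell$. Because $\sum a_n=\infty$, it is attained by an index independent of $\{y_n\}$. Enlarging the constant covers the earlier and the intermediate indices. □

Put $x^n=w^n-\rho_n$. Then (4) becomes

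$$x^{n+1}=x^n-\eta_n\big(\nabla E(x^n)+r_n\big)+y_n.\tag{11}$$

Under (A2), all $w^{n,j}$ are within $O(a_n)$ of $x^n$. Hence $\|r_n\|\le Ka_n$, where $K$ depends on the problem but not on $\{y_n\}$. For the batch method with $E\in\mathcal F_N$ we can take $K=C_0N$.

It remains to design $\{y_n\}$. We use two kinds of *moves*. A *shift* is a map $x\mapsto x+y$ with $\|y\|\le1$. A *descent* follows $\dot x=-\nabla E(x)$ for a duration $h\le1$. A *program* is a finite list of moves, chosen independently of $E$. A *$\delta$-run* of a program performs each move with an arbitrary error of norm at most $\delta$.

A program is *written* into $\{y_n\}$, starting at an index $\nu$, one move after another. For a shift, put $y_n=\kappa a_ny/\|y\|$ until the sum is $y$, shortening the last term. For a descent, put $y_n=0$ until the sum of the $\eta_n$ first reaches $h$. Let

$$\theta=\theta(\nu)=\sup_{n\ge\nu}\,(a_n+\eta_n/a_n),$$

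which tends to zero as $\nu\to\infty$. Suppose $\theta\le\kappa/2$. Then a shift takes time at most $2\theta/\kappa$, and a descent takes time at most $h+\theta$. Each move thus takes time at most 2.

Suppose also that (A2) holds, $E\in\mathcal F_N$, $K\le N^2$, $\theta\le1/N$, and all descents have $h\le1/N$. Note that $\|\nabla E\|\le N^2$. By (11), a shift is performed with error at most $4N^2\theta/\kappa$. By the usual estimate for Euler's method, a descent is performed with error at most $(2e^2+1)N^2\theta$. Consequently,

$$\{x^n\}\text{ performs a }(C_1N^2\theta)\text{-run of the program},\qquad C_1=16/\kappa.\tag{12}$$

### Proof of Theorems 1 and 2

In Lemmas 5–8, $E$ ranges over $\mathcal F_N$ and we subtract a constant so that $B=0$. Thus $-N^3\le E\le0$. Define the mass and the barycenter

$$m=-\int E(z)\,dz\ge1/N,\qquad b=-\frac1m\int zE(z)\,dz,\qquad\|b\|\le N .$$

A quantity is *moderate* if its size is at most $N^c$. The exponent may depend on $d$ and on exponents fixed earlier. It may not depend on $N$, on $E$, or on which member of a list is being considered. The same uniformity is understood in the following definitions. Maps and vector fields may depend on $N$ and $E$. Programs, flow durations and coefficients of linear combinations never depend on $E$.

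- A map $\Phi:\mathbb R^d\to\mathbb R^d$ is *realizable* if for each $c$ there is $C$ with the following property. For each $N$, some program has at most $N^C$ moves, has descents of duration at most $1/N$, and all its $N^{-C}$-runs from a point $\|x\|\le N^c$ end within $N^{-c}$ of $\Phi(x)$, for all $E\in\mathcal F_N$.
- A vector field $V$ is *realizable* if $\|V(0)\|$ and its Lipschitz constant are bounded by a moderate $\Lambda\ge1$, and its flow maps $e^{tV}$, $0\le t\le1/\Lambda$, are realizable.
- A field $V$ is *reversible* if both $V$ and $-V$ are realizable.

The field $-\nabla E$ is realizable, and so is translation by a moderate vector independent of $E$.

**Lemma 5**

*(i) A composition of moderately many realizable maps is realizable, provided each factor sends $0$ to a moderate point and all compositions of consecutive factors have moderate Lipschitz constants. In particular, $e^{tV}$ is realizable if $V$ is realizable, $t$ is moderate, and the maps $e^{sV}$, $0\le s\le t$, have moderate Lipschitz constants.*

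*(ii) A sum of moderately many realizable fields with moderate nonnegative coefficients is realizable.*

*(iii) Let $\Psi(x)=\delta x+z$, where $\delta>0$ is independent of $E$ and $\delta,1/\delta,z$ are moderate. If $\Psi$, $\Psi^{-1}$ and $V$ are realizable, so is the field $V\circ\Psi$.*

*(iv) Let $V(0)$ and the Lipschitz constant of $V$ be moderate. If for each $c$ some realizable field is within $N^{-c}$ of $V$ on $\|x\|\le N^c$, then $V$ is realizable.*

*Proof* (i) Suppose all consecutive compositions of $\Phi_1,\dots,\Phi_r$ are $\Lambda$-Lipschitz, $\Lambda\ge1$, and $\|x_j-\Phi_j(x_{j-1})\|\le\varepsilon$ for each $j$. Telescoping gives

$$\|x_r-\Phi_r\circ\cdots\circ\Phi_1(x_0)\|\le r\Lambda\varepsilon.\tag{13}$$

Taking all $x_j=0$ shows that the partial compositions keep a moderate ball inside a moderate ball. Realize each factor on a slightly larger ball, with an error $\varepsilon$ whose inverse is moderate and sufficiently large, and concatenate the programs.

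(ii) Let $V=\sum c_jV_j$, let $\Lambda_j$ be the bound for $V_j$, and let $t\le1/(1+\sum c_j\Lambda_j)$. In the splitting $\big(\prod_je^{tc_jV_j/r}\big)^r$, all consecutive compositions are $e$-Lipschitz. On a moderate ball, one round differs from $e^{tV/r}$ by a moderate multiple of $r^{-2}$. By (13), the splitting differs from $e^{tV}$ by a moderate multiple of $1/r$. Take $r$ moderate and large, and apply (i).

(iii) The flow of $\delta^{-1}V\circ\Psi$ is $\Psi^{-1}\circ e^{tV}\circ\Psi$. Apply (i), and multiply the field by $\delta$ using (ii).

(iv) Let $\Lambda$ be the bound for $V$, and let $t\le1/\Lambda$. The relevant trajectories of $V$ stay in a moderate ball. Choose a realizable $U$ within $\varepsilon$ of $V$ on a sufficiently larger moderate ball. Split $t$ into moderately many equal steps $h\le1/\Lambda_U$. By Gronwall's inequality, $e^{hU}$ differs from $e^{hV}$ by at most $3h\varepsilon$. Realize $e^{hU}$ with error $h\varepsilon$, and apply (13) to the factors $e^{hV}$. The total error is at most $4e\varepsilon$. □

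The next lemma is where the window is essential: it allows the gradient flow to be run backward.

**Lemma 6** *Let $\varphi\in C^1(\mathbb R^d)$ be independent of $E$, with $\varphi(0)$ and $\sup\|\nabla\varphi\|$ moderate. Then*

$$V_\varphi(x)=-\int\varphi(z)\nabla E(x+z)\,dz=\int E(x+z)\nabla\varphi(z)\,dz\tag{14}$$

*is reversible. So is $\nabla E(\cdot+y)$, for each moderate $y$ independent of $E$.*

*Proof* The field $V_\varphi$ is moderately bounded and moderately Lipschitz. For $\|x\|\le N^c$, one moderate cube contains the supports of all the functions $E(x+\cdot)$. Since $\int\nabla E=0$, we may add a moderate constant to $\varphi$ without changing (14), and so make $\varphi\ge0$ on this cube. Riemann sums with moderately many terms then approximate $V_\varphi$ by nonnegative combinations of the fields $-\nabla E(\cdot+z)$. By Lemma 5(ii)–(iv), $V_\varphi$ is realizable. The same applies to $-\varphi$.

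For the last claim, take for $\varphi$ a smooth probability density concentrated near $y$, and use Lemma 5(iv). □

**Lemma 7** *Let $Q=Q(E)$ be a moderate real number. Suppose that for each $l\le d$ there is a reversible field $c_l$, constant in $x$, whose $l$th coordinate is $Q$. Let $F:\mathbb R\to\mathbb R$ and $y\in\mathbb R^d$ be independent of $E$, with $y$, $F(0)$ and the Lipschitz constant of $F$ moderate. Then the field*

$$x\mapsto mF(Q)\,(b+y-x)$$

*is reversible.*

*Proof* Fix $l$ and a small $\omega>0$ with $1/\omega$ moderate. Put

$$\zeta(x)=-\int e^{i\omega(z_l+y_l-x_l)}E(z)\,dz .$$

Lemma 6 with $\varphi(z)=\omega^{-1}\cos(\omega(z_l+y_l)+\vartheta)$ shows that $\operatorname{Im}(e^{i\vartheta}\zeta)\,e_l$ is reversible for every $\vartheta$.

For moderate real $s$, the translation $x\mapsto x-sc_l/\omega$ and its inverse are realizable by Lemma 5(i). Composition with this translation multiplies $\zeta$ by $e^{isQ}$. The other coordinates of $c_l$ have no effect, since $\zeta$ depends only on $x_l$. By Lemma 5(ii) and (iii), the field

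$$P(Q)\,\omega^{-1}\operatorname{Im}\zeta(x)\,e_l\tag{15}$$

is reversible for every real trigonometric polynomial $P$ whose length, frequencies and coefficients are moderate.

Restrict $F$ to a moderate interval containing all values of $Q$, and extend it to a periodic Lipschitz function. Its Fejér means of moderate order approximate it within any prescribed $N^{-c}$. Moreover,

$$\big|\omega^{-1}\operatorname{Im}\zeta(x)-m(b_l+y_l-x_l)\big|\le m\,\omega^2\,(N+\|y\|+\|x\|)^3 .$$

Sum (15) over $l$, take $\omega$ small, and apply Lemma 5(iv). □

We apply Lemma 7 twice. First, (14) with $\varphi(z)=-z_l$ is the constant field $me_l$. Taking $Q=m$, $F(Q)=1/\max(Q,1/N)$ and $y=0$ shows that $b-x$ is reversible. Hence the contraction $x\mapsto b+\delta(x-b)$ and its inverse are realizable whenever $\delta\le1$ and $1/\delta$ is moderate.

Second, fix a moderate $y$ independent of $E$. By Lemma 6 and Riemann sums, the field

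$$U_l(x)=-\int_0^{2N+\|y\|}\nabla E(x+y+se_l)\,ds$$

is reversible. By Lemma 5(iii), so is $U_l(b+\delta(x-b))$. Taking $\delta$ small in Lemma 5(iv), we find that the constant field $U_l(b)$ is reversible. Its $l$th coordinate is $E(b+y)$, because $E$ vanishes at the far end of the segment. Lemma 7 now shows that

$$x\mapsto mF\big(E(b+y)\big)\,(b+y-x)\quad\text{is reversible.}\tag{16}$$

This field attracts the weights to the point $b+y$, with a strength that is any prescribed function of the error there.

**Lemma 8** *There are an integer $C=C(d)\ge1$ and programs $\Pi_N$, with at most $N^C$ moves and descents of duration at most $1/N$, having the following property. For $E\in\mathcal F_N$, every $N^{-C}$-run of $\Pi_N$ from $\|x\|\le N$ ends within $1/N$ of the convex hull of a set*

$$S_N(E)\subset\{E\le\min E+1/N\}.$$

*For each fixed $E\in\mathcal F$, the sets $S_N(E)$ converge to a single global minimizer $w^*(E)$ as $N\to\infty$.*

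*Proof* We break ties with a space-filling curve. Let $\Gamma_0$ be a Hölder continuous map of $[0,1]$ onto $[-1,1]^d$ with $\Gamma_0(0)=\Gamma_0(1)=0$. Put $\Gamma(t)=j\Gamma_0(t-j+1)$ for $t\in[j-1,j]$, $j=1,2,\dots$. Let $\tau$ be the first $t$ at which $b+\Gamma(t)$ is a global minimizer, and set $w^*(E)=b+\Gamma(\tau)$. Then $\tau\le2N$.

Define

$$\sigma(t)=E(b+\Gamma(t))+\frac{t}{4N^2},\qquad\varepsilon=\frac1{8N^3}.$$

Take a grid $\mathcal T\subset[0,2N]$ of moderate size, independent of $E$, and so fine that $\sigma_*=\min_{\mathcal T}\sigma\le\sigma(\tau)+\varepsilon$. Let $S_N(E)$ consist of the points $b+\Gamma(t)$ with $t\in\mathcal T$ and $\sigma(t)<\sigma_*+2\varepsilon$. Every such $t$ satisfies

$$E(b+\Gamma(t))-\min E+\frac t{4N^2}\le\frac\tau{4N^2}+3\varepsilon\le\frac1N .$$

This proves the inclusion, and gives $t\le\tau+3/(2N)$. For fixed $E$, any limit point of these $t$ as $N\to\infty$ is at most $\tau$ and corresponds to a global minimizer. It therefore equals $\tau$, which proves the convergence of $S_N(E)$.

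Now let a threshold $\vartheta$ decrease from $2$ to $-N^3$ in steps of $\varepsilon$. At each threshold, and for each $t\in\mathcal T$ in turn, follow for a duration $T$ the field

$$m\,(\vartheta-\sigma(t))_+\,\big(b+\Gamma(t)-x\big).$$

These fields have the form (16), and their flows are 1-Lipschitz. For moderate $T$, the whole composition is realizable by Lemma 5(i).

Each flow replaces $x$ by a convex combination of $x$ and $b+\Gamma(t)$, so the state stays moderate. One threshold lies in $[\sigma_*+\varepsilon,\sigma_*+2\varepsilon)$. At that threshold, the flow for a minimizing $t$ multiplies the distance to $b+\Gamma(t)\in S_N(E)$ by at most $e^{-T\varepsilon/N}$. A moderate $T$ makes this distance at most $1/(2N)$. Every later field either vanishes or attracts toward a point of $S_N(E)$. Hence the distance to $\operatorname{conv}S_N(E)$ does not increase afterward. Let $\Pi_N$ realize the composition with error at most $1/(2N)$. □

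We can now define the seed. With $C$ from Lemma 8, put $N_1=2$, $N_{k+1}=N_k^{C+2}$ and $n_0=0$. Let $\nu_k$ be the least index above $n_{k-1}$ such that

$$C_1\theta(\nu_k)\le N_k^{-C-2},\qquad t_{\nu_k}\ge N_k^{C+1}.\tag{17}$$

Write $\Pi_{N_k}$ starting at $\nu_k$, and let $n_k$ be the index at which it is complete. Put $y_n=0$ at all other indices, and take the seed from Lemma 4. Let $\mathcal N=\bigcup_{k\ge1}[n_k,\nu_{k+1}]$. The first $k$ programs take total time at most $4N_k^C=o(t_{\nu_k})$, so $\mathcal N$ has full density.

*Proof of (7)* Fix a problem satisfying (A2). If $x^n$ lies outside a sufficiently large ball, all gradients in cycle $n$ vanish and $x^{n+1}=x^n+y_n$. Otherwise $\|x^{n+1}-y_n\|\le R_0$, for a constant $R_0$ depending on the problem. Therefore

$$\|x^{\nu_k}\|\le\max(\|w^0\|,R_0)+\sum_{j<k}N_j^C\le\max(\|w^0\|,R_0)+N_k/2 .$$

For all large $k$,

$$E\in\mathcal F_{N_k},\qquad K\le N_k^2,\qquad\max(\|w^0\|,R_0)\le N_k/2.\tag{18}$$

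For these $k$, (10), (12), (17) and Lemma 8 give

$$\operatorname{dist}\big(w^{n_k},\operatorname{conv}S_{N_k}(E)\big)\le(1+C_0)/N_k.\tag{19}$$

Hence $w^{n_k}\to w^*(E)$. □

*Proof of (6)* Suppose $y_n=0$ and $\eta_n$ is at most the inverse of the Lipschitz constant of $\nabla E$. Taylor's inequality and (11) give

$$E(x^{n+1})\le E(x^n)-\frac{\eta_n}2\|\nabla E(x^n)\|^2+\frac{\eta_n}2\|r_n\|^2.\tag{20}$$

So for large $k$ and $n_k\le n\le\nu_{k+1}$,

$$E(x^n)\le E(x^{n_k})+K^2\sum_{j\ge n_k}\eta_ja_j^2 .$$

The right side tends to $\min E$, and $w^n-x^n\to0$. Thus $E(w^n)\to\min E$ along $\mathcal N$. By compactness, the distance from $w^n$ to the set of global minimizers tends to zero along $\mathcal N$, and so does the gradient. □

*Proof of (8)* By (A3), the compact set of minimizers splits into an arbitrarily small part containing $w^*(E)$ and a remainder at positive distance from that part. For large $k$, the weights are near the small part at index $n_k$, and near the whole set throughout $[n_k,\nu_{k+1}]$. Since $\|w^{n+1}-w^n\|\to0$, they cannot pass to the remainder. □

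*Proof of Theorem 2* Here $\theta(\nu)$ decays like a power of $\nu$, and $t_n$ grows like a power of $n$. By (17) and $t_{n_k}\le t_{\nu_k}+2N_k^C$, the index $n_k$ is at most a fixed power of $N_k$.

For the batch method with $E\in\mathcal F_N$, we have $K=C_0N$ and $R_0=O(N^2)$. Take the least $k$ with $N_k\ge C_2N^4$, where $C_2$ is a large constant, and put $n(N)=n_k$. Then (18) holds, and (19) gives (9). Since $N_k\le(C_2N^4)^{C+2}$, the index $n(N)$ is at most a fixed power of $N$.

Under the additional hypothesis, $\{E\le\min E+1/N\}$ is convex. So (9) and $\|\nabla E\|\le N^2$ give $E(w^{n(N)})<\min E+2/N$. From this index on, $\eta_nN\le1$, and without injection (20) holds for $w^n$ with $r_n=0$. The iterates remain in a compact sublevel set on which the global minimizer is the only stationary point, and $\sum\eta_n\|\nabla E(w^n)\|^2<\infty$. Hence a subsequence converges to the minimizer. As $E(w^n)$ is nonincreasing, the whole sequence does. □

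*Remark 3* For $\alpha=4$ and batch learning, (7) is topologically typical: it holds for a residual set of seeds, with $\{n_k\}$ depending on the seed but not on $E$ or $w^0$.

To see this, let $\mathcal O_k$ be the set of seeds for which some $n,N\ge k$ satisfy $\sup\operatorname{dist}(w^n,\operatorname{conv}S_N(E))<1/k$. The supremum is over $E\in\mathcal F_k$ and $\|w^0\|\le k$. This set is open, because $w^n$ is Lipschitz in the seed, uniformly over these problems. Every interval is mapped onto $[0,1]$ by an iterate of $G$. The construction in Lemma 4 can therefore start inside any interval, with only $C_0$ changed, and (19) shows that $\mathcal O_k$ is dense. Every seed in $\bigcap_k\mathcal O_k$ has the stated property.

### Proof of Theorem 3

Without the window, Lemma 6 is not available. We instead erase the dependence on the initial weights, and then go through a finite list of noise paths.

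Fix $M$ and let $D=\{\|x\|\le2M\}$. The class $\mathcal D_M$ is compact under locally uniform convergence of $E$ and $\nabla E$. By (5), with constants depending only on $M$,

$$\|w\|^2/(4M)-C\le E(w)\le C(1+\|w\|^2).\tag{21}$$

Also by (5), the gradient flow leaves $D$ invariant and brings any bounded set into $D$ in a time uniform over $\mathcal D_M$. The exact result of a program is continuous in $(E,x)$. It is Lipschitz in $x$ on bounded sets, uniformly in $E$.

**Lemma 9** *For every $\delta>0$ there is a program that, for every $E\in\mathcal D_M$, maps $D$ into a subset of $D$ of diameter less than $\delta$.*

*Proof* Call $\mathcal C\subset\mathcal D_M$ *resettable* if for each $\delta$ some program maps $D$ into $D$ for all $E\in\mathcal D_M$, with image of diameter less than $\delta$ for all $E\in\mathcal C$.

A union of two resettable sets is resettable. Choose a program for the second set with accuracy $\delta$, and let $\Lambda$ bound its Lipschitz constant on $D$ over all of $\mathcal D_M$. Precede it by a program for the first set with accuracy $\delta/\Lambda$. By compactness, it now suffices to show that each $\bar E\in\mathcal D_M$ has a resettable neighborhood.

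Let $\varphi$ be a smooth even probability density supported in the unit ball. Put $E^s(x)=\int E(x+sz)\varphi(z)\,dz$ for $s\ge1$. By (21), the function $\bar E^s(x)-\|x\|^2/(8M)$ has a minimizer $y$ with $\|y\|=O(s)$. At this point $\nabla^2\bar E^s(y)\succeq I/(4M)$. Moving two derivatives onto $\varphi$ and using (5) shows that the third derivatives of $\bar E^s$ are $O(1/s)$ on $y+D$. Fix $s$ so large that $\nabla^2\bar E^s\succeq I/(5M)$ there.

For $E$ in a neighborhood of $\bar E$,

$$\nabla^2E^s\succeq I/(6M)\ \text{ on }y+D,\qquad\|\nabla E^s(y)-\nabla\bar E^s(y)\|<1/3 .$$

For these $E$, the flow of $V(x)=\nabla\bar E^s(y)-\nabla E^s(x)$ leaves $y+D$ invariant and contracts it at rate $1/(6M)$. For all $E\in\mathcal D_M$, (5) shows that $V$ points inward on all sufficiently large spheres. So trajectories from $y+D$ stay in one fixed ball for all time.

For fixed $t$, programs approximate $e^{tV}$ uniformly on $\mathcal D_M\times(y+D)$. This follows from Riemann sums and splitting as in Lemma 5, carried out on a bounded set and without counting moves. Translate by $y$, approximate $e^{tV}$, and then descend long enough to return to $D$. The length of this last descent is independent of $t$. A large $t$ and a sufficiently accurate approximation give the required diameter. □

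**Lemma 10** *For every $\varepsilon>0$ there are programs $P_1,\dots,P_r$ such that, for each $(E,x)\in\mathcal D_M\times D$, all but at most $\varepsilon r$ of them take $x$ into $\{E<\min E+\varepsilon\}$.*

*Proof* Put $\psi_E=\min\{1,(E-\min E)/\varepsilon\}$. The minimizers lie in $D$, so (5) gives $\int e^{-\beta(E-\min E)}\ge c\beta^{-d}$ for $\beta\ge1$. By (21), the Gibbs mass of $\{E>\min E+h\}$ is then at most $C\beta^de^{-(\beta-1)h}$, uniformly in $E$. Fix $\beta$ so that the Gibbs mean of $\psi_E$ is below $\varepsilon/4$ for all $E\in\mathcal D_M$.

Let $\mathsf B$ be a standard Brownian motion, and let

$$X_t=x-\int_0^t\nabla E(X_s)\,ds+\sqrt{2/\beta}\,\mathsf B_t.\tag{22}$$

We claim that for some $T$,

$$\frac1T\int_0^T\mathbb E\,\psi_E(X_t)\,dt\le\varepsilon/2\qquad\text{on }\mathcal D_M\times D.\tag{23}$$

Otherwise there are counterexamples with $T\to\infty$, along which $E$ converges. By (5) and Itô's formula, the second moments of $X_t$ are uniformly bounded. So a subsequence of the time-averaged laws converges weakly. Itô's formula also shows that these laws satisfy the identity of Lemma 1 up to $O(1/T)$ for each test function. Their limit is therefore the Gibbs measure of the limiting $E$. This contradicts the choice of $\beta$.

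Let $S$ be uniform on $[0,T]$ and independent of $\mathsf B$. Then $(E,x)\mapsto\psi_E(X_S)$ is a random continuous function. By (23) and Lemma 2, finitely many realizations of $(S,\mathsf B)$ have average below $3\varepsilon/4$ everywhere on $\mathcal D_M\times D$. Replacing each Brownian path in (22) by a nearby step function gives a program. By Gronwall's inequality, the average of $\psi_E$ at the endpoints remains below $\varepsilon$. Since $\psi_E=1$ outside $\{E<\min E+\varepsilon\}$, the lemma follows. □

*Proof of Theorem 3* For $M=k$ and $\varepsilon=1/k$, form a *block* $\mathcal B_k$ as follows. For each $i=1,\dots,r$, apply the reset of Lemma 9, then the program $P_i$ of Lemma 10, and then a *rest* consisting of $T_k$ unit descents.

Choose the reset accuracy $\delta$ so that starting points in $D$ at distance at most $\delta$ give values of $E$ differing by less than $1/k$ after each $P_i$. Choose $T_k$ so that each rest returns the state to $D$, and so that $T_k$ is at least $k$ times the number of moves of the block outside the rests.

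Consider an exact run from $D$ with $E\in\mathcal D_k$. Every reset ends within $\delta$ of the same point, namely the image of $0$ under the reset. By Lemma 10, $E<\min E+2/k$ throughout all but at most $r/k$ of the rests.

Exact runs stay in a ball depending only on $k$. On a slightly larger ball, (11) holds with $r_n=O(a_n)$, uniformly over problems with $J\le k$ and $E,E_j\in\mathcal D_k$. By Gronwall's inequality there is therefore $\theta_k\in(0,\kappa/2]$ with the following property for all these problems:

(∗) If $\mathcal B_k$ is written from an index $\nu$ with $\theta(\nu)\le\theta_k$, and $\|x^\nu\|\le2k$, then $E(w^n)<\min E+3/k$ except during a fraction at most $4/k$ of the time taken by the block.

Put $y_n=0$ until $\theta(n)\le\theta_1$. Then, for $k=1,2,\dots$, write $\mathcal B_k$ repeatedly until $\theta(n)\le\theta_{k+1}$ and $t_n$ exceeds $k$ times the number of moves of $\mathcal B_{k+1}$. The time taken by the current block is then $o(t_n)$. Take the seed from Lemma 4. By (∗), it remains to show that for each fixed problem, $x^n$ is bounded at the ends of the blocks.

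In the variables $w^{n,j}-\rho_n-(j/J)u_n$, each sample step has the form $x\mapsto x-\eta_n\nabla E_i(x+\rho)$, where $\|\rho\|\le1$ for large $n$. The field $\nabla E_i(\cdot+\rho)$ satisfies (5) with a larger constant. Expanding the square for large $\|x\|$, and using the triangle inequality for bounded $\|x\|$, we obtain

$$\|x^{n+1}\|\le(1-c\eta_n)\|x^n\|+C\eta_n+\|y_n\|$$

for large $n$, with $c>0$ and $C$ depending on the problem.

The shifts in a copy of $\mathcal B_k$ have total length at most $T_k$, and they all precede its final rest. Each block takes time at least 1. So at the end of any block, the shifts of the block $i$ places earlier contribute at most $\sup_T(Te^{-cT})\,e^{-ci}$ to $\|x^n\|$. These contributions are summable, which proves the required bound. □

### Proof of Theorem 4

Subtracting from $E$ a tall smooth bump, supported away from a trajectory, leaves that trajectory unchanged. It lowers the minimum as far as we like, and preserves membership in $\mathcal F$ or $\mathcal D$.

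*Proof of (a)* Take any $E$ in the class. If $E(w^n)\to\min E$, the trajectory is bounded, and subtracting a distant bump gives a counterexample. □

*Proof of (b)* If $\|u_n\|\le C\eta_n$, the trajectory for $\|w\|^2/2$ is bounded, since eventually $\|w^{n+1}\|\le(1-\eta_n)\|w^n\|+C\eta_n$. Window this function outside a larger ball and subtract a distant bump.

If all $u_n$ are parallel, take any $E\in\mathcal F$. The component of $w^n$ orthogonal to them changes only when $w^n$ lies in the support of $\nabla E$. So the trajectory stays in a cylinder. Subtract a bump outside the cylinder. □

*Proof of (c)* Choose $E\in\mathcal F$ even in the first coordinate and with exactly two global minimizers, $\pm e_1$. Scale it so that the Lipschitz constant of $\nabla E$ is less than $1/\sup\eta_n$. A gradient step then preserves the sign of the first coordinate. Start at $w^0=e_1$. We may suppose that $w^{n_k}$ converges almost surely to one of $\pm e_1$, since otherwise we are done.

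Let $h_n(w)$ be the probability of the limit $e_1$ minus the probability of the limit $-e_1$, for the process started at $w$ at index $n$. This function is odd in the first coordinate. The bounded martingale $Z_n=h_n(w^n)$ tends to $\pm1$ by Lévy's zero–one law.

Let $q_n$ be the conditional probability, given the past, that the first coordinate changes sign at step $n$. If $\sigma_n>0$, the conditional density of $w^{n+1}$ at a point on the opposite side is at most its density at the mirror point. Since $(h-Z_n)^2+(-h-Z_n)^2\ge2Z_n^2$,

$$\mathbb E\big[(Z_{n+1}-Z_n)^2\mid w^0,\dots,w^n\big]\ge2Z_n^2q_n .$$

If $\sigma_n=0$, then $q_n=0$ and the inequality is trivial. The left sides have a finite expected sum, so $\sum q_n<\infty$ almost surely. By the conditional Borel–Cantelli lemma, the sign changes only finitely often.

We claim that with positive probability it never changes. Each step preserves the sign with conditional probability at least $1/2$, which proves the claim if only finitely many $\sigma_n$ are positive. Otherwise choose $n$ with $\sigma_{n-1}>0$ such that the sign is constant from $n$ on with positive probability. The states at index $n$ from which this has positive probability form a mirror-symmetric set of positive Lebesgue measure. With positive probability, the process keeps a positive first coordinate up to index $n-1$ and then lands in the positive half of this set. This proves the claim.

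Finally, subtract a tall bump so that all global minimizers have negative first coordinate, leaving $E$ unchanged on the positive side. On the event just described, the trajectory is unchanged, so it cannot converge to a global minimizer of the new function. □

## Conclusion

One logistic orbit, fixed in advance, makes the CIBGM globally convergent for all training problems of a given dimension, outside a negligible set of iterations. For windowed errors, the weights converge to a single global minimizer along a prescribed subsequence, and a minimizer that is separated from its competitors is found in polynomially many iterations. For unmodified errors with weight decay, the error converges to its global minimum in density. The exceptional iterations cannot be removed, the amplitude cannot be $O(\eta_n)$, and for $d\ge2$ the direction cannot be fixed. No schedule of isotropic Gaussian noise gives the strong convergence.

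Three questions remain open. We do not know whether Theorems 1 and 2 hold without the window, what the best exponent in Theorem 2 is, or whether some choice of amplitudes and directions makes Theorem 3 true for Lebesgue almost every seed.
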